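# Existence of D-Polar Morse Functions and Almost-Global PID Stabilization for Bracket-Generating Frames on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric PID controller for a system with constraint distribution $D$ needs an error function whose projected gradient has only non-degenerate zeros. Such functions are not generic, and their existence has so far been assumed. We construct one on every compact connected $n$-manifold on which $D$ is bracket generating and spanned by $k$ everywhere independent vector fields, $2\le k<n$. Its minimum set can be any compact connected $(n-k)$-dimensional submanifold transverse to $D$. Such submanifolds exist through every set point and inside every neighbourhood of it. For all positive gains with $k_I<k_Pk_D$, the controller makes this submanifold locally exponentially stable and brings almost every initial state to rest on it. No smooth time-invariant feedback exponentially stabilizes equilibria over a submanifold of lower dimension. On a non-compact manifold, the convergence result holds on any prescribed compact set of initial states.

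*Keywords:* geometric control; PID control; nonholonomic constraints; Morse functions.

## 1. Introduction

A PID controller needs an error vector. On a curved configuration space this is the gradient of an error function, and the global behaviour of the controller depends on that function. Morse [2] proved that every compact connected manifold carries a *polar* Morse function, one with a single local minimum. Koditschek and Rimon [3] treated manifolds with boundary. The intrinsic PID controllers of [4, 5] are built on such functions.

Seshan, Banavar, Maithripala and Mahindrakar [1] adapted the controller to systems whose velocity lies in a distribution $D$, by projecting the gradient onto $D$. Brockett's theorem [6] forbids asymptotic stabilization of a point, so they proposed to stabilize a submanifold of least possible dimension through the set point. Their convergence theorem assumes a *D-polar Morse function*, which has a global minimum at the set point and a projected gradient with only non-degenerate zeros. They give one for the mobile robot, but no existence theorem.

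*Small perturbations cannot supply such a function in general, because degenerate zeros of a projected gradient can persist under perturbation. Even a non-degenerate function is of little use if it has other attracting equilibria.*

Earlier work approaches the problem from several sides. Bloch, Reyhanoglu and McClamroch [7] stabilize a manifold of equilibria locally under a transversality condition. Morin and Samson [8] obtain practical stabilization on Lie groups using transverse functions and auxiliary angular states. Rifford [9] constructs smooth feedbacks that bring almost every state of a driftless system to a point, and [10] regulates particular nonholonomic systems by energy pumping and damping. These results do not produce D-Morse functions. Necessary conditions for stabilizing sets are given in [11]. Zeros of generic horizontal gradients are studied in [12], and leafwise Morse functions of foliations in [13].

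In this work, we prove the existence theorem for bracket-generating constraints with a global frame, in every rank. This class contains all bracket-generating left-invariant constraints on Lie groups. On a compact manifold, our function has exactly one attracting component of equilibria, and this component may be any prescribed closed transversal to $D$. On a non-compact manifold, the same holds on an arbitrarily large compact sublevel set. The construction has four steps.

1. Place small disjoint plates so that every orbit of one admissible vector field meets a plate.
2. Build a function that increases along these orbits and drops abruptly at the plates.
3. Join the plates into one embedded wall, foliated by copies of the target that are transverse to $D$.
4. Smooth the drop so that the foot of the wall has a single critical manifold.

Intercepting orbits by small transversals is an idea of Wilson [14]. Sawtooth modifications are familiar from wrinkling [15] and convex hypersurface theory [16]. The main difficulty here is the third step, which we handle with a controllability Gramian.

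## 2. Elementary examples and classical PID control

### 2.1 A case study in three dimensions

On $\mathbb R^3$, let $D$ be spanned by $X_1=\partial_x$ and $X_2=\partial_u+x\partial_y$, and let $V=x^3/3-xy+u^2/2$. Then
$$X_1V=x^2-y,\qquad X_2V=u-x^2 .$$
The projected gradient vanishes on the regular curve $y=u=x^2$. Along this curve, $\det(X_iX_jV)=2x(1-x)$ changes sign at the origin. Every $C^2$-close function therefore has a degenerate zero too.

Our replacement for perturbation is easiest to see on a circle. Take a function that increases all the way round, except for one downward jump. Rounding the jump creates one maximum at its top and one minimum at its foot. We shall do this in higher dimensions, with the jump spread over a hypersurface.

### 2.2 The classical PID polynomial

Throughout, the gains satisfy
$$k_P>0,\qquad k_D>0,\qquad 0<k_I<k_Pk_D. \tag{1}$$
A unit mass with error $hx$ has the closed-loop characteristic polynomial
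$$p_h(s)=s^3+k_Ds^2+h(k_Ps+k_I).$$
In the presence of constraints, $h$ may be complex.

**Lemma 1.** *If $h>0$, all roots of $p_h$ have negative real part. If $\operatorname{Re}h<0$, some root has positive real part.*

**Proof:** The first claim is the Routh–Hurwitz criterion. A root $s=i\nu$ with $\nu$ real forces
$$\operatorname{Re}h=\frac{\nu^2(k_Dk_I+k_P\nu^2)}{k_I^2+k_P^2\nu^2}\ge0 .$$
So the number of roots in the right half-plane is constant on $\{\operatorname{Re}h<0\}$. For real $h<0$ we have $p_h(0)<0$, which gives a positive root. ∎

## 3. Preliminaries and Notation

The following assumptions hold in all our results.

- $Q$ is a smooth connected $n$-manifold without boundary, with a Riemannian kinetic energy metric.
- $D$ is spanned by smooth, everywhere independent vector fields $X_1,\dots,X_k$, where $2\le k<n$. We put $q=n-k$.
- $D$ is bracket generating: the $X_i$ and their iterated brackets span $TQ$.

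Vectors, fields and curves tangent to $D$ are called *horizontal*. A *closed transversal* is a compact connected embedded $q$-manifold $N$ without boundary such that $TN\oplus D=TQ$ along $N$.

For a smooth function $V$, define
$$\eta=P_D\operatorname{grad}V,\qquad Hv=P_D\nabla_v\eta\quad(v\in D),$$
where $P_D$ is the orthogonal projection and $\nabla$ is the Levi-Civita connection. A zero of $\eta$ is a *D-critical point*. At such a point $\langle HX,Y\rangle=XYV$ for horizontal fields $X,Y$. The point is *non-degenerate* if $H$ is invertible. Near a non-degenerate point, the D-critical set is a $q$-manifold transverse to $D$.

Following [1], $V$ is *D-Morse* if all its D-critical points are non-degenerate. It is *D-polar Morse* if it also attains its global minimum at the set point $e$. The definition in [1] can also be read with the Riemannian Hessian restricted to $D$ in place of $H$. Our construction gives non-degeneracy in both senses.

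A non-vanishing horizontal field $Z$ is *regular* at $g$ if the vectors $\operatorname{ad}_Z^jX_i(g)$, $j\ge0$, span $T_gQ$. This is an open condition. We use the following local case of Coron's genericity theorem [17].

> Near any given point, every non-vanishing horizontal field is a $C^\infty$ limit of horizontal fields that are regular at that point.

An integral arc through a regular point is *non-singular*: its endpoint depends submersively on compactly supported variations of its control. This is the usual rank test for the linearized system.

The next lemma is a smooth form of Chow's theorem; compare [18, §1.2.B].

**Lemma 2.** *Let $O\subset Q$ be open and connected. Let $\mathcal C$ be the set of non-zero vectors of $D|_O$ or, if $k=2$, the complement in $D|_O$ of a continuous field of closed rays. Take finitely many pairs of short embedded arcs in $O$, all disjoint, with velocities in $\mathcal C$. Their outer ends may lie on $\partial O$. Then the first arc of each pair can be continued smoothly to the second, with velocity in $\mathcal C$, so that the resulting arcs are embedded and disjoint.*

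**Proof:** Locally, $D$ has a frame $Y_i$ with $\pm Y_i\in\mathcal C$. By Chow's theorem, any two points of $O$ are joined by a piecewise smooth path with velocity in $\mathcal C$.

Continue the first arc by a short non-singular arc, and then by such a path to the second arc. The fibres of $\mathcal C$ are connected. Hence the corners can be rounded by an $L^1$-small change of the control, with velocities in a fixed compact subset of $\mathcal C$. A small variation of the non-singular arc corrects the endpoint.

Perturb again so that short non-singular subarcs occur at closely spaced parameter values. Each point of the new portion, except very near its ends, can then be moved freely by a variation supported near that point. Immersed arcs have no double points at nearby parameter values. Since $n\ge3$, the transversality theorem removes all other double points. ∎

A *ribbon* is a $(q+1)$-dimensional submanifold $R$ with $TR+D=TQ$. The integral curves of the line field $TR\cap D$ are its *characteristics*. We use two elementary facts.

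- **(R1)** A hypersurface of $R$ transverse to the characteristics is transverse to $D$.
- **(R2)** Every embedded horizontal arc is a characteristic of a thin ribbon, which can be prescribed near the ends of the arc.

For (R2), interpolate the complements to $D$ along the arc. This is possible because they form an affine space. Then exponentiate in a metric for which the prescribed end pieces are totally geodesic.

## 4. Funnels and Closed Transversals

### 4.1 Widening a ribbon

Near a given point, choose a regular field $Z$ close to $X_2$. Choose flow-box coordinates $(x,u,y)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^q$ in which $Z$ is a positive constant multiple of $\partial_x$, $X_1u_1>0$, and
$$D=\{dy=\Gamma(x,u,y)\,du\}.$$
Regularity says that the columns of the matrices $\partial_x^j\Gamma$, $j\ge1$, span $\mathbb R^q$.

After a translation and a rescaling of $x$, any chosen point of the chart is $(2,0,0)$. We can also arrange that the segment $[-1,3]\times\{(0,0)\}$ lies in any prescribed neighbourhood of that point.

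**Lemma 3.** *There are constants $C_0,\kappa>0$ with the following property. For all $(u_0,y_0)$ near $0$, all small $r>0$ and all $\varepsilon\in(0,1]$, the tube*
$$T=[-1,3]\times\{|(u,y)-(u_0,y_0)|\le C_0r\}$$
*contains an embedded ribbon, called a funnel, such that:*

1. *Its characteristics run from $x=-1$ to $x=3$, with direction $\partial_x+O(r)$. The axis of $T$ is one of them.*
2. *For $x\le0$, it is the set $\{u=u_0,\ |y-y_0|\le\varepsilon r\}$.*
3. *Its interior contains the strip $\Sigma=\{|x-2|\le\frac34,\ u=u_0,\ |y-y_0|\le\kappa r\}$. The map from a cross-section of $\Sigma$ back to $x=-1$ along characteristics has derivative $O(\varepsilon)$.*

*The constants and the bound on $r$ do not depend on $\varepsilon$.*

**Proof:** Put $\Gamma_0(x)=\Gamma(x,u_0,y_0)$, $B=-\Gamma_0'$ and $\lambda(x)=\exp(-1/x)$. Choose a smooth $w\ge0$, supported in $[0,1]$, with $w=\lambda$ on $(0,\frac12]$. Define the Gramian
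$$G(x)=\int_0^xwBB^\top .$$
By regularity and Taylor's formula, there are $m$ and $c_1>0$ such that
$$\int_I|B^\top\xi|^2\ge c_1|I|^{2m+1}|\xi|^2$$
for all intervals $I\subset[0,1]$ and all $\xi\in\mathbb R^q$. For $x\le\frac12$, we have $w\ge\exp(-2)\lambda(x)$ on $[x-x^2,x]$. Since $G$ is non-decreasing, it follows that $G(x)\ge c_2x^{4m+2}\lambda(x)I$ on $(0,3]$. Therefore
$$\|(\varepsilon I+G)^{-1}\|\le \frac{Cx^{-4m-2}}{\varepsilon+\lambda}. \tag{2}$$

For $c\in\mathbb R^q$ with $|c|\le r$, define a horizontal curve by
$$u=u_0+wB^\top c,\qquad y'=\Gamma u',\qquad y(0)=y_0+\varepsilon c .$$
On $(0,3]$ we have $|u'|\le C|c|\lambda'$ and $\|\partial_cu'\|\le C\lambda'$. Gronwall's inequality gives
$$|(u,y)-(u_0,y_0)|\le C|c|(\varepsilon+\lambda),\qquad \|\partial_c(u,y)\|\le C(\varepsilon+\lambda).$$
The variable $\tilde y=y-y_0-\Gamma_0(u-u_0)$ satisfies
$$\tilde y'=wBB^\top c+(\Gamma-\Gamma_0)u'.$$
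Differentiating in $c$ and integrating in $x$, we obtain
$$\partial_c\tilde y=\varepsilon I+G+O\big(|c|(\varepsilon+\lambda)\lambda\big). \tag{3}$$
The matrix $\partial_cy-\Gamma\partial_cu=\partial_c\tilde y-(\Gamma-\Gamma_0)\partial_cu$ satisfies the same estimate.

The function $x^{-4m-2}\lambda$ is bounded. By (2) and (3), both matrices therefore have the form $(\varepsilon I+G)(I+O(r))$, uniformly in $x$ and $\varepsilon$. For small $r$, the first shows that $c\mapsto\tilde y$ is an embedding for each $x$. The second shows that the manifold swept out by the curves is transverse to $D$.

For $x\le0$ we have $u=u_0$ and $y=y_0+\varepsilon c$. For $x\ge1$ we have $u=u_0$ and
$$y=y_0+(\varepsilon I+G(1))c+O(|c|^2),$$
with $G(1)$ positive definite. The three claims follow. ∎

Thus an arbitrarily thin ribbon can be widened to a fixed size inside a fixed tube.

### 4.2 Small closed transversals

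**Theorem 1.** *Every neighbourhood of a point $e\in Q$ contains a closed transversal through $e$.*

**Proof:** Work in a small ball, with $e=(2,0,0)$. Choose $u_0=0$ and $0<|y_0|<\kappa r$, so that $e$ lies in the strip but not on the axis.

By Lemma 2, close up the axis with a horizontal arc outside $T$, running from $x=3$ to $x=-1$. By (R2), thicken this arc to a ribbon that agrees with $\{u=0\}$ at both ends. These choices do not depend on $\varepsilon$.

For small $\varepsilon$, following characteristics backwards once round the loop is a contraction of the disc $\Sigma\cap\{x=\frac52\}$ into itself. So the closed-up axis is a hyperbolic attracting orbit in backward time, and its basin contains $e$. A small level set of a Lyapunov function for this orbit is a compact hypersurface of the ribbon, transverse to the characteristics.

Slide this hypersurface along the characteristics until it passes through $e$, and take the component through $e$. By (R1), it is a closed transversal. ∎

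For a three-dimensional contact structure, this is a version of the familiar transverse push-off of a Legendrian knot.

## 5. Constructing the error function

Fix a closed transversal $N$ and a compact set $Q_0\subset Q$. Choose a smooth proper function $\rho\ge1$ that equals $1$ near $Q_0\cup N$, and put $L=\{\rho\le4\}$. If $Q$ is compact, we take $\rho\equiv1$ and $Q_0=L=Q$.

Let $R_0$ be the compact ribbon swept out by $N$ under the flow of $X_2$, for a short time in both directions. The field $X_1$ is nowhere tangent to $R_0$.

### 5.1 Plates that meet every orbit

In a funnel chart, write $v=(u_2,\dots,u_{k-1},y)$ and $W_i=\partial_{u_i}+\Gamma_i\cdot\partial_y$, where $\Gamma_i$ is the $i$th column of $\Gamma$. The *plate* of the tube $T$ is
$$\Pi=\{|x-2|<\tfrac12,\ u_1=u_{0,1},\ |v-v_0|<\kappa_1r\}.$$
Consider the time-one flows of the fields $\sum_{i\ge2}b_iW_i$ with $|b|_\infty\le2\kappa_1r$. After enlarging $C_0$, we fix $\kappa_1$ so small that:

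- these flows carry $\Sigma$ into $T$;
- the images of $\Sigma'=\{|x-2|\le\frac12,\ u=u_0,\ |y-y_0|\le\kappa r/2\}$ cover $\Pi$.

For $k=2$, this just means $\Pi\subset\Sigma'$. Neither $T$ nor $\Pi$ depends on $\varepsilon$.

**Lemma 4.** *For every $\tau>0$, there are finitely many tubes, disjoint from one another and from $R_0$, such that the $X_1$-orbit of every point of $L$ meets one of their plates at a time $|t|<\tau$.*

**Proof:** We first work near a point $g=(2,0,0)$. Subtracting multiples of $u_1$ from the coordinates $v$, we may assume $X_1v=0$ at $g$. For a small number $a$, call the set
$$[-1,3]\times\{u_1=a\}\times\{|v|\le r_0\}$$
a *screen*, where $r_0$ is small and fixed.

Take all points $v_0$ of the lattice $(\kappa_1r/n)\mathbb Z^{n-2}$ with $|v_0|\le r_0$. Colour them by their residues modulo a fixed integer larger than $3C_0n/\kappa_1$. For a point of the $j$th colour, place a tube at the height $u_{0,1}=a+3C_0rj$.

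These tubes are disjoint. Their heights exceed $a$ by at most $C_1r$, where $C_1$ does not depend on $r$. So they converge to the screen as $r\to0$.

Choose a neighbourhood of $g$ on whose closure
$$|x-2|<\tfrac14,\qquad |v|<r_0/2,\qquad |X_1v|<\frac{\kappa_1}{4C_1}X_1u_1 .$$
Call its intersection with the screen the *active part*. Every active point has its $v$-coordinate within $\kappa_1r/2$ of a lattice point. For small $r$, its orbit reaches the height of the corresponding plate in time $O(r)$, while $v$ changes by less than $\kappa_1r/4$. Hence the orbit meets that plate.

It remains to choose disjoint screens. Cover $L$ by finitely many compact sets, each inside one chart, and treat them in turn. A short orbit segment meets $R_0$ and the earlier screens only finitely often. So each point of the current compact set has a nearby point on its orbit at which we can place a small screen avoiding all of them.

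Finitely many of these screens have active parts that meet all the required orbits within time $\tau/2$. This remains true when their levels are changed slightly. We can therefore put them on distinct levels of the function $u_1$ of the current chart, which makes them disjoint. When all screens have been chosen, take $r$ small. ∎

### 5.2 A discontinuous error function

**Lemma 5.** *For small $\tau$, there are a compact subset $F$ of the plates and a smooth function $V_0$ on $Q\setminus F$ such that:*

1. *$|V_0-\rho|<1/8$.*
2. *$X_1V_0$ extends smoothly to $Q$ and is positive on $L$.*
3. *Near each plate, $V_0=U-\mathbf 1_{t>0}J$. Here $t$ is the $X_1$-flow time from the plate, $U$ is smooth, and $J\ge0$ is a smooth function on the plate, supported in $F$.*

**Proof:** Fix $A>\max_L|X_1\rho|$. Choose $\tau$ so small that $2A\tau<1/8$ and orbit segments of duration $2\tau$ near $L$ are defined and embedded.

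By Lemma 4, $L$ is covered by finitely many flow boxes $(-\tau,\tau)\times\Pi_i$, where each $\Pi_i$ is open in a plate. Choose $\varphi_i\ge0$, compactly supported in these boxes, with $\sum\varphi_i\le A$ everywhere and equality on $L$. Integrating along orbits, put
$$v_i=\int_{-\tau}^t\varphi_i\quad(t<0),\qquad v_i=-\int_t^\tau\varphi_i\quad(t>0),$$
and extend by zero.

Set $V_0=\rho+\sum v_i$. Then $X_1V_0=X_1\rho+\sum\varphi_i$, and the jumps have the stated form. At any point, $\sum|v_i|$ is at most the integral of $\sum\varphi_i$ over an orbit segment of duration $2\tau$. This is at most $2A\tau$. ∎

### 5.3 Joining the plates into one wall

**Lemma 6.** *There is an embedded hypersurface $K\cong N\times[-3,3]^{k-1}$ such that:*

1. *$N\times\{0\}=N$, and every $N\times\{b\}$ is transverse to $D$.*
2. *$F\subset N\times(-1,1)^{k-1}$, and $K$ agrees with the plates near $F$.*
3. *Near $K$ there is a horizontal field $S$, transverse to $K$ and equal to $X_1$ near $F$, with $SV_0>0$ on $L$.*

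**Proof:** On $Q\setminus F$, choose a section $\xi$ of $D^*$ with $\xi(X_1)>0$ everywhere and $\xi=dV_0|_D$ on $L$.

*Connecting arcs.* Let $O$ be the complement of $R_0$ and the tubes. It is connected, because it is diffeomorphic to the complement of $N$ and finitely many points.

By Lemma 2, join the forward edge of $R_0$ to the axis of each tube at $x=-1$, using disjoint embedded horizontal arcs. Each arc leaves along $X_2$ and arrives along $Z$. Along each arc $\gamma$, we need a horizontal field $S$ with
$$\xi(S)>0,\qquad S\notin\mathbb R\dot\gamma,\qquad S=X_1\text{ near the ends}. \tag{4}$$

If $k\ge3$, a generic small perturbation of $X_1$ satisfies (4).

If $k=2$, orient $D$ by $(X_1,X_2)$. For a horizontal vector $\dot\gamma$, the set
$$\{S:\ \xi(S)>0,\ \det(S,\dot\gamma)>0\}$$
is open and convex. It is empty exactly when $\det(\cdot,\dot\gamma)$ is a non-positive multiple of $\xi$, that is, when $\dot\gamma$ lies on one closed ray. Lemma 2 lets us choose the arcs so that they avoid this field of rays. A partition of unity then gives (4).

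*The ribbon.* By (R2), thicken each arc to a ribbon that continues $R_0$ at one end and agrees with $\{u=u_0\}$ at the other. Only now do we choose $\varepsilon$. We take it so small that all characteristics entering a funnel can be followed back to $N$ through a very thin neighbourhood of its arc.

The interior of $R_0$, these bundles of characteristics and the interiors of the funnels form an injectively immersed ribbon. Each of its characteristics meets $N$ exactly once and meets at most one strip.

In flow coordinates over $N$, cut this ribbon between two smooth graphs that enclose $N$ and all the strips. The result is a compact embedded ribbon
$$R\cong N\times[-1,1]\ni(\sigma,a),$$
whose $a$-lines are the characteristics and in which $N=\{a=0\}$. Choose the parameter $a$ so that it depends only on $x$ on each strip. By (R1), its level sets are transverse to $D$.

Extend $S$ by $X_1$ on $R_0$ and on the tubes. For small $\varepsilon$, it is nowhere tangent to $R$. If $k=2$, take $K=R$.

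*Thickening, when $k\ge3$.* The bundle $D/((TR\cap D)+\mathbb RS)$ is trivial over $N$, and hence over $R$. Represent a frame of it by horizontal fields $\widehat W=(\widehat W_2,\dots,\widehat W_{k-1})$. The strips are disjoint cells, so we can arrange that these fields equal the $W_i$, up to sign, near each strip and along its flow-outs.

Choose a smooth function $d\ge0$ on $R$, supported in the strips, with $d\le2\kappa_1r$ and equality on each $\Sigma'$. Consider the map
$$(\sigma,a,b')\mapsto\exp(b'\cdot\widehat W)(\sigma,a),\qquad |b'|_\infty\le d(\sigma,a).$$
On this compact set, it is an injective immersion transverse to $S$, and its $\sigma$-directions are complementary to $D$. At $b'=0$ this holds by construction. Over a strip it holds because the flows preserve $x$ and $u_1$, translate the other $u_i$, and map $y$-planes to $y$-planes.

These properties persist when a small positive constant is added to $d$. Now substitute $b'=d(\sigma,a)b''$ with $|b''|_\infty\le1$. This changes each $\sigma$-derivative only by a multiple of the horizontal vector $b''\cdot\widehat W$. So the fibres with $(a,b'')$ fixed are transverse to $D$. Let $K$ be the image.

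In both cases $K$ contains the plates. Reparametrizing each base coordinate, with $0$ fixed, gives the stated cubes. ∎

### 5.4 Smoothing the wall

**Theorem 2.** *Under the assumptions of Section 3, let $N$ be a closed transversal and $Q_0$ a compact set. There are a smooth function $V:Q\to[0,\infty)$ and a number $c>\max_{Q_0}V$ such that $Q_c=\{V\le c\}$ is compact and:*

1. *$V^{-1}(0)=N$, and $H$ is symmetric and positive definite on $N$.*
2. *Every D-critical point in $Q_c$ is non-degenerate.*
3. *$\operatorname{tr}H<0$ at every D-critical point in $Q_c\setminus N$.*

*In particular, if $Q$ is compact, every set point admits a D-polar Morse function.*

**Proof:** The flow of $S$ gives coordinates $(\sigma,b,t)$ on a thin collar of $K$, with $S=\partial_t$. The fibres $N\times\{(b,t)\}$ are transverse to $D$. So $D$ has a frame consisting of $\partial_t$ and fields
$$E_i=\partial_{b_i}+(\text{a field tangent to the fibres}).$$

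*Step 1: monotonicity on the whole collar.* We know that $\partial_tV_0>0$ on the part of the collar in $L$. Choose a compactly supported function $\mu(t)$ with $\mu'(0)$ large, such that $|\mu|$ and the negative part of $\mu'$ are very small. Multiply it by a cutoff in $b$ that equals $1$ on $[-2,2]^{k-1}$, and add the product to $V_0$.

We still have $|V_0-\rho|<1/4$, and there are still no D-critical points in $L\setminus F$. In addition, $\partial_tV_0>0$ on a smaller collar $|b|_\infty\le2$, $|t|\le t_0<1/4$. All further changes take place inside this collar.

*Step 2: a normal form near $N$.* Let $\chi(t)$ be a cutoff that equals $1$ near $0$ and satisfies $t\chi'\le0$. Let $\nu(b)$ be a cutoff that equals $1$ near $0$. Choose their supports so small that $\chi\nu$ is supported away from $F$ and where $\rho=1$. Replace $V_0$ by
$$(1-\chi\nu)V_0+\chi\nu\,\big(1+t-\tfrac12\operatorname{sgn}t\big).$$
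The last bracket exceeds $V_0$ for $t<0$ and is below $V_0$ for $t>0$. So the $t$-derivative stays positive.

Near $t=0$, the new function again has the form $U-\mathbf 1_{t>0}J$. Here $J(\sigma,b)\ge0$ is supported in $|b|_\infty<1$. Near $b=0$ we have $U=\frac32+t$ and $J=1$. The functions $U$ and $J$ are fixed from now on.

*Step 3: shaping the top and the foot.* Take $\omega$ large, with $\sin\omega=1$. Near the unit cube, put
$$f(b)=-\omega^{-1/2}\sum_i\cos(\omega b_i),$$
and extend $f$ using a fixed cutoff. Let $\beta(b)=\prod_i\beta_0(b_i)$, where $\beta_0(x)=\exp(-1/(1-x^2))$ on $(-1,1)$ and $\beta_0=0$ elsewhere.

For a large constant $M$, add
$$\chi(t)\big(f(b)-\mathbf 1_{t>0}M\beta(b)\big).$$
The $t$-derivative stays positive, because $f$ is uniformly small and $-M\beta\chi'\ge0$ for $t>0$.

*Step 4: rounding the jump.* Let $\Theta$ increase from $0$ to $1$, with $\Theta'$ proportional to $\beta_0$. In the layer $|t|\le3\delta$, define
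$$V=U+f-(J+M\beta)\,\Theta\!\left(\frac{t+t_*}{\delta}\right). \tag{5}$$
Here $t_*\in(0,\delta)$ is determined by $(1+M\beta(0))\Theta'(t_*/\delta)=\delta$. Outside the layer, keep the function of Step 3. Then $V$ is smooth on $Q$. We choose first $\omega$, then $M$, and finally $\delta$.

*Step 5: the D-critical points.* In the collar, $\partial_tV>0$ except in the part of the layer over the open unit cube. There,
$$E_iV=E_iU-\Theta E_iJ+\omega^{1/2}\sin(\omega b_i)-M\Theta\,\partial_i\beta. \tag{6}$$
The first two terms are bounded independently of $\omega$, $M$ and $\delta$. Near a face $b_i=\pm1$, the third term dominates them and has the sign of $b_i$. The fourth term is zero or has the same sign. So all D-critical points in the collar lie over a smaller closed cube, which depends only on $\omega$.

On that cube, $J+M\beta$ has a positive lower bound. The equation $\partial_tV=0$ reads
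$$(J+M\beta)\,\Theta'=\delta\,\partial_tU. \tag{7}$$
Hence $\Theta'/\delta$ is bounded above and below by positive constants. As $\delta\to0$, at every D-critical point $\Theta$ is therefore close to $1$ (the foot) or to $0$ (the top).

*At the foot.* The gradient of $\beta$ vanishes in the open cube only at $0$. For large $M$, equation (6) forces $b$ into a neighbourhood of $0$ in which $U=\frac32+t$, $J=1$ and $|\omega b_i|<\pi$. There the first two terms of (6) vanish, and the other two have the sign of $b_i$. So $b=0$.

Since $\Theta'$ is strictly decreasing on $(0,1)$, equation (7) gives $t=0$. Thus the D-critical set at the foot is exactly $N$. Near $N$, the function $V$ depends only on $(b,t)$, and its Hessian in these variables at $(0,0)$ is diagonal and positive.

*At the top.* By (6), the numbers $\omega^{1/2}\sin(\omega b_i)$ are bounded independently of $\omega$. Hence $|\cos(\omega b_i)|\ge1/2$. As $\delta\to0$,
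$$E_jE_iV=\delta_{ij}\,\omega^{3/2}\cos(\omega b_i)+E_jE_iU+o(1),$$
where $\delta_{ij}$ is the Kronecker symbol. For large $\omega$, this block is uniformly invertible.

By (7), the mixed entries $E_i\partial_tV$ and $\partial_tE_iV$ stay bounded as $\delta\to0$. Also $\Theta''\ge\Theta'$ near $-1$. So there are constants $C,c_3>0$, independent of $\delta$, such that
$$\partial_t^2V=\partial_t^2U-(J+M\beta)\Theta''/\delta^2\le C-c_3/\delta .$$
For small $\delta$, the full matrix is therefore invertible, and its trace with respect to the metric is negative.

The Riemannian Hessian on $D$ differs from this matrix by a term linear in $dV$. At a D-critical point, $dV$ is determined by $\partial_\sigma V$. By (5), this is bounded independently of $\omega$, $M$ and $\delta$, and it vanishes on $N$. The same argument therefore gives non-degeneracy in that sense too.

*Step 6: the sublevel set.* Outside the collar, $V>\rho-1/4$. So $\{V\le3\}$ is compact and lies in the union of $L$ and the collar, where we have found all D-critical points.

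On $Q_0$ we have $V<2$. Indeed, Step 2 leaves the function at most $3/2$ there, and Steps 3 and 4 raise this bound by arbitrarily little.

A global minimum of $V$ is a D-critical point with $\operatorname{tr}H\ge0$, so it lies in $N$. Subtracting the constant $V|_N$ gives claims 1–3. For the last assertion, take $Q_0=Q$ and use Theorem 1. ∎

**Remark.** Bracket generation cannot simply be omitted. The tangent bundle of the Reeb foliation of $S^3$ has a global frame. Any function has a critical point on the toral leaf. If the function were D-Morse, its D-critical set would contain a closed transversal through that leaf. No such transversal exists, because the leaf separates $S^3$ and the foliation is co-oriented.

## 6. Convergence analysis

### 6.1 The closed-loop system

Let $\zeta\in D$ be the velocity and $\zeta_I\in D$ the integral error. The controller of [1] gives the following system on $D\oplus D$:
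$$\dot g=\zeta,\qquad P_D\nabla_\zeta\zeta=-k_P\eta-k_D\zeta-k_I\zeta_I,\qquad P_D\nabla_\zeta\zeta_I=\eta. \tag{8}$$
Its equilibria are the states $(g,0,0)$ with $g$ D-critical. Put
$$\alpha=k_I/k_D,\qquad \gamma=k_P-\alpha>0,\qquad z=\zeta+\alpha\zeta_I .$$
Then $P_D\nabla_\zeta z=-\gamma\eta-k_Dz$. The function
$$\mathcal W=V+\frac\alpha2|\zeta_I|^2+\frac1{2\gamma}|z|^2$$
satisfies
$$\dot{\mathcal W}=-\frac{k_D}{\gamma}|z|^2. \tag{9}$$
This is a passivity identity, similar in spirit to the one used in [5] for a different integrator.

**Lemma 7.** *Let $V$ and $c$ be as in Theorem 2. Every trajectory of (8) that starts in $\{\mathcal W\le c\}$ converges to an equilibrium.*

**Proof:** This set is compact and forward invariant. On an invariant subset of $\{z=0\}$ we have $\eta=0$. The velocity is then tangent both to $D$ and to the D-critical manifold, so $\zeta=\zeta_I=0$.

By LaSalle's principle, $\eta$, $\zeta$ and $\zeta_I$ tend to zero. After some time $T_0$, the operator $H$ is invertible along the trajectory, and $H^{-1}$ and its covariant derivative are bounded. We have
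$$\frac d{dt}\langle z,\eta\rangle=-\gamma|\eta|^2-k_D\langle z,\eta\rangle+\langle z,H\zeta\rangle,$$
$$\frac d{dt}\langle\zeta_I,H^{-1}\eta\rangle=-\alpha|\zeta_I|^2+\langle\zeta_I,z\rangle+\langle\eta,H^{-1}\eta\rangle+O(|\zeta||\zeta_I||\eta|).$$
Let $\|\cdot\|$ be the norm of $L^2[T_0,T]$. By (9), $\|z\|$ is bounded independently of $T$. Integrating the two identities gives
$$\|\eta\|^2\le C(1+\|\eta\|+\|\zeta_I\|),\qquad \|\zeta_I\|\le C(1+\|\eta\|).$$
So $\eta$, $\zeta_I$ and $\zeta$ are square integrable.

Choose a tubular projection $\pi$ onto the D-critical manifold, with $\ker d\pi=D$ along it. The distance to this manifold is $O(|\eta|)$, so
$$\Big|\frac d{dt}\pi(g)\Big|\le C|\eta||\zeta|.$$
The right side is integrable. Hence $\pi(g)$ converges, and so does $g$. ∎

### 6.2 Restrictions on the target

**Lemma 8.** *Suppose that a smooth time-invariant feedback, possibly dynamic, has a locally exponentially stable manifold of equilibria whose configurations lie in a submanifold $N$. Then $TN+D=TQ$ at these configurations. In particular, $\dim N\ge q$.*

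**Proof:** Otherwise, some non-zero covector $\xi$ annihilates $TN+D$ at such a configuration. In the linearized system, $\delta\dot g=\delta\zeta\in D$, so $\xi(\delta g)$ is conserved. This functional vanishes on the tangent space of the equilibrium manifold. That contradicts exponential decay in the normal directions. ∎

### 6.3 The main result

**Theorem 3.** *Let $Q$ be a compact connected Riemannian $n$-manifold without boundary. Let $D$ be bracket generating and spanned by $k$ everywhere independent vector fields, $2\le k<n$. For a compact connected $(n-k)$-dimensional submanifold $N$ without boundary, the following are equivalent.*

*(a) $N$ is transverse to $D$.*

*(b) There is a D-Morse function $V$ with minimum set $N$ such that, for all gains satisfying (1), system (8) has these properties:*

- *$N\times\{(0,0)\}$ is locally exponentially stable.*
- *Every trajectory converges to an equilibrium.*
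- *The initial states whose limit lies over $N$ form an open set of full measure.*

*Such an $N$ exists through every set point and inside every neighbourhood of it.*

*If $Q$ is not compact, fix a closed transversal $N$, gains satisfying (1), and a compact set of initial states. Then there is a smooth $V$ for which these three properties hold on a forward invariant open neighbourhood of that set.*

**Proof:** Lemma 8 shows that (b) implies (a). Assume (a), and take $V$ from Theorem 2 with $Q_0=Q$. Then $Q_c=Q$, and $c$ may be increased at will. By Lemma 7, every trajectory converges.

At an equilibrium, split $T_gQ$ into $D$ and the tangent space of the D-critical manifold. The linearization of (8) then has the characteristic polynomial
$$s^q\prod_{h\in\operatorname{spec}H}p_h(s),$$
with eigenvalues counted with multiplicity.

On $N$, every $h$ is positive. By Lemma 1, $N\times\{(0,0)\}$ is a compact, normally attracting manifold of equilibria. It is therefore locally exponentially stable [19], and its basin is open.

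At every other equilibrium, $\operatorname{tr}H<0$. Some $h$ has negative real part, so Lemma 1 gives an eigenvalue in the open right half-plane. Apply the centre-stable manifold theorem [20, Theorem III.7]. It provides a neighbourhood of this equilibrium such that all points whose forward orbits stay there lie in a $C^1$ submanifold of positive codimension.

Countably many of these neighbourhoods cover the other equilibria. A trajectory converging to one of them lies in one of these submanifolds at some integer time. Its initial state therefore belongs to a countable union of null sets. This proves (b). Theorem 1 gives the existence of $N$.

If $Q$ is not compact, let $Q_0$ contain $N$ and the configurations of the given initial states. Theorem 2 gives a positive gap $c-\max_{Q_0}V$. Multiply $V$ and $c$ by a constant so large that this gap exceeds $\mathcal W-V$ on the given states. The argument above then applies in $\{\mathcal W<c\}$. ∎

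**Remark.** The integral term keeps its usual role near the target. Add an unknown force field $\Delta(g)$ to (8). The states $(g,0,P_D\Delta(g)/k_I)$ with $g\in N$ are equilibria. If $\Delta$ is small in $C^1$, continuity of the spectrum shows that they still form a locally exponentially stable manifold. Such a load therefore causes no steady-state offset from $N$.

## 7. Examples: the mobile robot and a constrained rigid body

For the mobile robot on $SE(2)$, the error function in [1] leaves one position coordinate free. To confine the whole configuration, put
$$X=x\cos\theta+y\sin\theta,\qquad Y=y\cos\theta-x\sin\theta .$$
The constraint becomes $dY+X\,d\theta=0$. For small $\ell>0$, consider the embedded circle
$$X=\ell\cos a,\qquad \theta=\ell\sin a,\qquad Y=-\frac{\ell^2}{4}\sin2a ,$$
which is a transverse function of the kind used in [8]. Along it, the constraint form equals $(\ell^2/2)\,da$. So the circle is a closed transversal of diameter $O(\ell)$, and a left translate of it passes through any chosen set point.

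By Theorem 3, a PID controller parks the robot within $O(\ell)$ of that position and heading, from almost every initial state in any prescribed compact set. We may also take $Q$ to be a connected open collision-free region containing the circle. The trajectories then stay in a compact subset of that region.

Next, consider a rigid body on $SO(3)$ with one component of its body angular velocity constrained to vanish. This is a bracket-generating left-invariant constraint of rank two on a compact group. For any positive definite inertia tensor and any tolerance, a single error function brings almost every initial state to rest within that tolerance of a chosen attitude. It does so for all gains satisfying (1).

## 8. Conclusion and Future Work

For bracket-generating constraints with a global frame on a compact connected manifold, D-polar Morse functions always exist. They can be chosen with a single attracting component of equilibria, of least possible dimension and arbitrarily small diameter. For targets of this dimension, transversality is necessary for local exponential stabilization, and it is sufficient for almost-global stabilization by the geometric PID controller.

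The following questions are not settled here.

1. Can the global frame be dispensed with? When the Euler class of $D$ is non-zero, the D-critical set must represent it.
2. On a non-compact manifold, can one proper error function serve for the whole state space?
3. How small can the control effort be? Our function has steep walls, and the proof gives no useful bound on its derivatives.
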